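# Minimax temporal resolution in a tensor varying-coefficient model with a fast covariate and a band-limited response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal neuroimaging often pairs a slow signal, such as fMRI, with a fast one, such as eye tracking. We determine how finely in time their association can be resolved. In our model a fully observed tensor covariate is multiplied by a smooth periodic coefficient of fixed CP rank. The product passes through a band-limited hemodynamic filter and is scanned $J$ times, with Gaussian errors, in each of $N$ subjects.

For a known filter we find the minimax risk up to constants, at every noise level and image size. The result covers monotone filter gains and sub-Gaussian covariates with a monotone doubling spectrum. It requires $N$ to exceed constant multiples of $\log(2NJ)$ and of the sum of the covariate's mode sizes. The risk is governed by the convolution of the covariate spectrum with the filter gain, clipped at a frequency that depends on $N$. With small noise and a filter that fills the scanner's band, order $NJ$ frequencies can be resolved. Low-pass down-sampling of a centered stationary Gaussian covariate limits every method to order $J$.

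Whenever the resolution is at least $J$, the same risk is attainable, up to the unidentifiable scale, with an unknown filter shared by all voxels. This needs centered Gaussian covariates with $P$ entries, $N\gtrsim P\log^5(2NJ)$, and knowledge of the gain within a constant factor.

## I. Introduction

Neuroimaging modalities are combined in the hope that the analysis will inherit the best resolution of each. Functional magnetic resonance imaging (fMRI) locates activity well, but it records a sluggish vascular response every second or two. Eye tracking and electroencephalography work on a scale of milliseconds. We ask how much of that speed carries over to the estimated association between the two kinds of signal.

Our starting point is the tensor varying-coefficient model of Guha Niyogi, Lindquist and Maiti [1]. They regress brain images on gaze measurements from subjects watching one movie, using a smooth coefficient of low CP rank. Their model needs a common time grid, so gaze recorded at 1000 Hz is reduced to one value per two-second scan. A coefficient that vanishes on the grid is then invisible. For smoothness $s$ and $J$ scans, the worst-case squared error stays above order $J^{-2s}$ however many subjects are recruited. This is the common-design barrier of Cai and Yuan [2].

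The scanner, however, records neural activity after convolution with a hemodynamic response [3], and interactions take place before that convolution [4]. Multiplication by a rough covariate moves high frequencies of the coefficient into the band that the scanner sees. Each subject's covariate does this differently. We keep the covariate at full resolution, include the filter, and compute how much can be recovered.

Earlier work on tensor-on-tensor regression [5], [6] and functional tensor decomposition [7] involves no such filter. Minimax rates are classical when the ill-posedness comes from the covariate alone, as in functional linear regression [8], or from the filter alone, as in deconvolution [9], [10]. Kneip, Liebl and Otto [11] study covariate roughness in a model with concurrent and historical effects.

The idea that modulation can defeat a band limit comes from structured illumination [12] and random demodulation [13]. The closest mathematical results are those of Bahmani and Romberg for finite signals and white random masks. They prove stable recovery with a known filter [14] and exact recovery with an unknown band-limited one [15], with logarithmic oversampling; see also [16]. Those results do not cover covariates with decaying spectra and do not determine a minimax risk.

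This article makes three contributions, under conditions (C1)–(C4) of Section IV.

1. Theorem 1 gives a single formula for the minimax risk in terms of the covariate spectrum, the filter gain, the noise level, $N$, $J$ and the tensor dimensions. It needs $N\gtrsim\log(2NJ)$ plus the sum of the covariate's mode sizes.
2. At small noise, the formula shows that $N$ subjects multiply the resolution of the filter by $N$. For power laws it gives a new rate between those of functional linear regression and deconvolution.
3. Theorem 2 shows that, beyond the scanner's own resolution, the phases of a common filter need not be known. It assumes centered Gaussian covariates and $N\gtrsim P\log^5(2NJ)$, and measures error up to scale.

Section II fixes notation and Section III gives the model. Section IV states the theorems, Section V defines the estimator, and Section VI works out examples. Section VII discusses limitations. The theorems are proved in the appendix.

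## II. Basic notations, definitions and properties

Time is the circle $\mathbb R/\mathbb Z$, and $g[k]=\int g(t)e^{-2\pi\mathrm ikt}dt$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of a matrix. For a nonnegative sequence $A$, put $\|g\|_A^2=\sum_kA(k)|g[k]|^2$.

A sequence on $\mathbb Z$ is *unimodal* if it is nonnegative, even and nonincreasing in $|k|$. Such sequences are mixtures of indicators of symmetric intervals, so the convolution of two of them is unimodal.

Covariates lie in $\mathbb R^{P_1\times\cdots\times P_L}\cong\mathbb R^P$ and responses in $\mathbb R^{Q_1\times\cdots\times Q_M}\cong\mathbb R^Q$. Put
$$D_X=\sum_lP_l,\qquad D=D_X+\sum_mQ_m.$$
We regard a coefficient $\beta(t)$ as a $P\times Q$ matrix and write $X\cdot\beta=\beta^{\mathsf T}X$ for the contracted product. The function $\beta$ has *CP rank at most $R$* if
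$$\beta(t)=\sum_{r=1}^Rf_r(t)\,\mathsf U_r\circ\mathsf V_r$$
with real functions $f_r$ and rank-one tensors $\mathsf U_r\in\mathbb R^P$, $\mathsf V_r\in\mathbb R^Q$. It has *degree at most $K$* if $\beta[k]=0$ for $|k|>K$. Its Fourier truncation $\beta_K$ has no larger CP rank.

Error up to scale is measured by
$$\rho(\beta,b)=\min_{x\in\mathbb R}\|\beta-xb\|\le\|\beta-b\|.$$
Constants $c,C$, and those implied by $\asymp$ and $\lesssim$, depend only on $R,L,M$ and on the numbers $s,\kappa$ introduced below.

## III. Tensor-on-tensor functional regression with a filter

For $i\le N$ we observe the whole curve $X_i$ and the scans
$$Y_{ij}=\int h(j/J-u)\,X_i(u)\cdot\beta(u)\,du+E_{ij},\qquad j=1,\dots,J.\tag{1}$$
For a fixed $s>0$, the coefficient belongs to
$$\mathcal B=\Big\{\beta\text{ of CP rank at most }R:\ \sum_k(1\vee|k|)^{2s}|\beta[k]|^2\le1\Big\}.$$
The CP factors need not be incoherent or unique, and the components need not be strong.

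The filter $h$ is real, and $h[\omega]=0$ for $|\omega|\ge J/2$. The discrete Fourier coefficients of the scans therefore satisfy
$$y_i[\omega]:=\frac1J\sum_jY_{ij}e^{-2\pi\mathrm i\omega j/J}=h[\omega]\,(X_i\cdot\beta)[\omega]+\varepsilon_i[\omega],\qquad|\omega|<J/2.$$
The errors are centered and independent of the covariates.

## IV. Theory

### A. Identifiability

If the second-moment operator of $X_i$ is injective, the regression of $y_i[\omega]$ on $X_i$ determines $h[\omega]\beta$. So $\beta$ is identifiable for a known nonzero filter, and identifiable up to scale for an unknown one. Down-sampling destroys this.

**Proposition 1.** *Let the $X_i$ be independent centered stationary Gaussian processes. If $\hat\beta$ uses only the scans and the coefficients $X_i[l]$ with $|l|\le J/2$, then for every $N$ and every noise level,*
$$\sup_{\beta\in\mathcal B}\mathbb E\,\rho(\beta,\hat\beta)^2\ge J^{-2s}/2.$$

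*Proof.* Let $\beta^\theta=\sqrt2J^{-s}\cos(2\pi Jt+\theta)\,e$, where $e$ is a unit rank-one tensor. The scans depend on $\theta$ and $X_i$ only through $e^{\mathrm i\theta}X_i[\omega-J]+e^{-\mathrm i\theta}X_i[\omega+J]$, $|\omega|<J/2$. Multiplying all discarded positive frequencies by $e^{\mathrm i\theta}$, and the negative ones by $e^{-\mathrm i\theta}$, preserves the law of $X_i$. Hence the law of the retained data does not depend on $\theta$. Since $\beta^0\perp\beta^{\pi/2}$, we have $\rho(\beta^0,b)^2+\rho(\beta^{\pi/2},b)^2\ge J^{-2s}$ for every $b$. ∎

### B. Convergence rate

Fix $\kappa\ge1$.

**(C1)** The covariate spectrum $S$ is positive, summable and unimodal, and $S(2k+1)\ge S(k)/\kappa$ for $k\ge0$.

**(C2)** The $X_i$ are i.i.d. For every $\mathbb R^P$-valued $g\in L^2$, the variable $\xi=\int X_i\cdot g$ satisfies $\mathbb E\xi^2\ge\|g\|_S^2/\kappa$ and $\|\xi\|_{\psi_2}^2\le\kappa\|g\|_S^2$.

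**(C3)** There is a unimodal gain $G$, vanishing for $|\omega|\ge J/2$, with $G(\omega)/\kappa\le|h[\omega]|^2\le\kappa G(\omega)$.

**(C4)** The errors are independent across subjects. Within a subject they form a centered Gaussian vector in $\mathbb R^{JQ}$ with covariance at most $\sigma^2I$, where $\sigma>0$.

*Remark 1.* The covariate need not be stationary. The phases of the filter are arbitrary. Errors may be correlated over time and voxels, and no covariance is estimated.

Define the clipped gain and the information at frequency $K$ by
$$G_m(\omega)=\min\{G(\omega),G(m)\},\qquad I(K,m)=\frac{NJ}{\sigma^2}\sum_\omega G_m(\omega)S(K-\omega).$$
The information is nonincreasing in $K\ge0$ and in $m\ge0$. The **resolution** is
$$K_*=\max\Big\{K\in\mathbb N:\ K^{2s+1}\le I\big(K,\lfloor K/N\rfloor\big)\ \text{ and }\ DK^{2s}\le I(K,0)\Big\},\tag{2}$$
with $K_*=1$ if no $K\ge1$ qualifies. Put $m_*=\lfloor K_*/N\rfloor$. Since $G$ is band-limited, $K_*\le NJ$.

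**Theorem 1.** *Assume (C1)–(C4), and let $h$ be known.*

*(a) Let the errors be i.i.d. $\mathcal N(0,\sigma^2)$. For every $N$, every admissible filter and covariate law, and every estimator,*
$$\sup_{\beta\in\mathcal B}\mathbb E\,\rho(\beta,\hat\beta)^2\ge cK_*^{-2s}.$$

*(b) If $N\ge C\{D_X+\log(2NJ)\}$, the estimator of Section V satisfies*
$$\sup_{\beta\in\mathcal B}\mathbb E\|\hat\beta-\beta\|^2\le CK_*^{-2s}.$$

*Remark 2.* The expected Fisher information at frequency $K$ is of order $I(K,0)$, and it can overstate what is achievable. Resolving $K$ frequencies takes about $K$ equations, while output frequencies below $m$ supply only about $Nm$. Extra precision below frequency $K/N$ is therefore of no use for the time factors. This is the origin of the clipping in (2).

*Remark 3.* Theorem 1 also holds for known voxel-specific filters $h_q$ satisfying (C3), which covers slice-timing delays. For (b), multiply voxel $q$ of $y_i[\omega]$ by $\sqrt{G(\omega)}/h_q[\omega]$ where $G(\omega)>0$. This gives a common filter and inflates the error bound by at most $\kappa$. The proof of (a) is unchanged.

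For an unknown filter we need one more condition.

**(C5)** The frequencies $|\omega|\le K_*/2$ contribute at least a fraction $1/\kappa$ of the sum defining $I(K_*,m_*)$.

This holds automatically when $K_*\ge J$.

**Theorem 2.** *Assume (C1)–(C5), with centered Gaussian covariates and $N\ge CP\log^5(2NJ)$. Let the filter be common to all voxels and subjects, and unknown apart from (C3). Then the estimator of Section V satisfies*
$$\sup_h\sup_{\beta\in\mathcal B}\mathbb E\,\rho(\beta,\hat\beta)^2\le CK_*^{-2s}.$$

By Theorem 1(a), knowing the filter would improve this by at most a constant factor.

## V. Algorithm and implementation

Fix a smooth even function $\varphi$, nonincreasing in $|x|$, equal to one on $[-\frac12,\frac12]$ and positive exactly on $(-1,1)$. Put $w_m(\omega)=\varphi(\omega/m)^2$.

Let $K=\lfloor c_0K_*\rfloor$ for a small constant $c_0\le1/2$. If $K=0$, return $\hat\beta=0$. Otherwise make the following choices.

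- For a known filter, let $\mathcal H=\{h\}$ and $G^\circ=G$.
- For an unknown filter, let $\mathcal H$ contain all real filters satisfying (C3), and let $G^\circ(\omega)=G(\omega)\mathbf 1\{|\omega|\le K/2\}$.

Define weights and losses by
$$W_m=\sum_{r\ge m}\{G^\circ(r)-G^\circ(r+1)\}\,w_{r+1},$$
$$\mathcal L_m(h',b)=\sum_i\sum_{\omega:\,G(\omega)>0}\frac{W_m(\omega)}{G(\omega)}\big|y_i[\omega]-h'[\omega](X_i\cdot b)[\omega]\big|^2.$$

**Algorithm 1.** Split the subjects into two halves. Carry out each minimization to within $\sigma^2/J$, over $h'\in\mathcal H$ and $b$ of degree at most $K$.

1. On the first half, minimize $\mathcal L_0$ over $b$ of CP rank at most $R$. Let $\Pi$ be the orthogonal projector onto the span of the fitted $\mathsf V_1,\dots,\mathsf V_R$.
2. On the second half, replace $y_i$ by $\Pi y_i$. Minimize $\mathcal L_{m_*}$ over $b=\sum_{r\le R}f_r\,\mathsf U_r\circ v_r$, with rank-one $\mathsf U_r$ and $v_r$ in the range of $\Pi$. Call the result $(\hat h,\hat b)$.
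3. Return $\hat\beta=\hat b/\max(1,\|\hat b\|)$.

The first step learns the spatial patterns from the unclipped information. The second learns the time courses from the clipped information. As in [1], the minimizations are nonconvex in general, and we make no claim about running time.

## VI. Examples

In this section $N$ satisfies the condition of Theorem 1(b).

**Example 1: a fast covariate and a slow response.** Let $G=\mathbf 1\{|\omega|\le B_Y\}$ with an integer $1\le B_Y<J/2$. Let $S(k)=B_X^{-1}(1+|k|/B_X)^{-2}$ with $B_X\ge NB_Y$, and put $n=NJB_Y/(\sigma^2B_X)$.

For $K<N(B_Y+1)$, both informations in (2) are of order $n$. For larger $K$ the clipped one vanishes. The minimax risk is therefore of order
$$\min\Big\{1,\ (NB_Y)^{-2s}+n^{-2s/(2s+1)}+D/n\Big\}.$$
At small noise the resolution is of order $N$ times the filter's bandwidth. It is of order $NJ$ when $B_Y\asymp J$.

**Example 2: power laws.** Let $\sigma=1$ and fix $D$. Let $S(k)=(1+|k|)^{-2\alpha}$, and $G(\omega)=(1+|\omega|)^{-2\gamma}$ for $|\omega|<J/2$, with $1/2<\alpha<\gamma$. Constants may now depend on $D,\alpha,\gamma$. With $\theta=(2\gamma-1)/(2\alpha-1)$, the minimax risk is of order
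$$\begin{cases}(NJ)^{-2s/(2s+2\alpha+1)},&J\le N^{2s+2\alpha},\\[2pt](N^{2\gamma}J)^{-s/(s+\alpha+\gamma)},&N^{2s+2\alpha}\le J\le N^{\theta(2s+2\gamma+1)-1},\\[2pt](NJ)^{-2s/(2s+2\gamma+1)},&J\ge N^{\theta(2s+2\gamma+1)-1}.\end{cases}$$

To see this, put $m=\lfloor K/N\rfloor$ and split the sum at $|\omega|=K/2$:
$$I(K,m)\lesssim NJ\{K^{-2\alpha}(1+m)^{1-2\gamma}+K^{-2\gamma}\}.$$
The frequencies $|\omega|\le m$ attain the first term if $m<J/2$, and $\omega=K$ attains the second if $K<J/2$. Equating the bound with $K^{2s+1}$ gives the three rates, with transitions at $K\asymp N$ and $K\asymp N^\theta$. The solution has $m\lesssim J$ in the first two regimes and $K\lesssim J$ in the third. A small multiple of it therefore meets the side conditions.

The first rate is that of functional linear regression, and the third is that of deconvolution. In the intermediate regime, subjects are worth more than scans.

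*Remark 4.* Condition (C5) cannot be dropped. Take the same power laws with $P=Q=1$, $\gamma>1/2$, $\alpha>\gamma+1/2$ and $J\ge N$. The known-filter risk is then of order $(NJ)^{-2s/(2s+2\gamma+1)}$.

Consider the orthogonal pair $\beta_\pm=\frac12K^{-s}(1\pm\sqrt2\cos2\pi Kt)$. Use $h$ with $\beta_+$, and with $\beta_-$ reverse the sign of $h[\omega]$ for $|\omega|>K/2$. With white errors, the Kullback–Leibler divergence is at most $CNJK^{-2s-2\alpha}$. Le Cam's two-point bound gives an unknown-filter risk of at least $c(NJ)^{-s/(s+\alpha)}$, which is of larger order.

## VII. Discussion

Formula (2) states how much temporal resolution a slow modality can borrow from a fast one. By Proposition 1, the gain can be lost entirely if the fast signal is first reduced to the scanner's band.

The model is idealized. Time is periodic, the filter is exactly band-limited, the covariate is observed without error, and all subjects share one coefficient. The tuning uses $s,R,S,G,\sigma$ and $\kappa$. The constants are not explicit, so the theorems do not certify a particular study with 14 subjects. Aliasing, unknown subject-specific filters, adaptive tuning, and the exact unknown-filter risk outside (C5) remain open.

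## Appendix: Proof of Theorems 1 and 2

### A. Technical lemmas

We use Gaussian concentration, the Sudakov–Fernique and Dudley inequalities, and the covering bound for VC classes [19]. We also use three further facts. For a random matrix, $\|\cdot\|_{L_p}$ denotes the $L_p$ norm of its operator norm.

**(F1)** [17] Let $\xi_i$ be i.i.d. random linear forms on a finite-dimensional space, with $\|\xi_1(x)\|_{\psi_2}\le C\|\xi_1(x)\|_{L_2}$. Let $\zeta$ be the centered Gaussian form with the same second moments. Let $\mathcal T$ be a symmetric set on which $\|\xi_1(x)\|_{L_2}\le C$. With probability at least $1-2e^{-u^2}$,
$$\sup_{x\in\mathcal T}\Big|\Big(\frac1N\sum_i\xi_i(x)^2\Big)^{1/2}-\|\xi_1(x)\|_{L_2}\Big|\le C\,\frac{\mathbb E\sup_{\mathcal T}\zeta+u}{\sqrt N}.$$

**(F2)** (Matrix Khintchine and Rosenthal inequalities; see [18].) Let $p\ge1$, and let all dimensions be at most $e^{Cp}$. A Gaussian or Rademacher matrix series $\Gamma$, and independent positive semidefinite matrices $\Psi_a$, satisfy
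$$\|\Gamma\|_{L_p}^2\le Cp\,(\|\mathbb E\Gamma\Gamma^*\|+\|\mathbb E\Gamma^*\Gamma\|),$$
$$\Big\|\sum_a\Psi_a\Big\|_{L_p}\le C\Big\|\sum_a\mathbb E\Psi_a\Big\|+Cp\,\Big\|\max_a\|\Psi_a\|\Big\|_{L_p}.$$

**(F3)** The supremum of a seminorm over unit rank-one tensors in $\mathbb R^P$ is at most twice its maximum over a fixed set of at most $e^{CD_X}$ of them. To see this, take a $1/(2L)$-net in each mode and telescope.

For finitely supported even $w\ge0$, put
$$\mathcal Q_w(\Delta)=\frac1N\sum_i\sum_\omega w(\omega)|(X_i\cdot\Delta)[\omega]|^2.$$
Applying (C2) to real and imaginary parts gives
$$\mathbb E\mathcal Q_w(\Delta)\asymp\|\Delta\|_{w*S}^2.\tag{3}$$
Fix an integer $\nu\ge1$ with $4^\nu\ge\kappa$. Iterating (C1) gives
$$S(l)\ge\kappa^{-1}\Big(\frac{1+k}{1+l}\Big)^{2\nu}S(k),\qquad0\le k\le l.\tag{4}$$
Since $w_m=1$ on $|\omega|\le m/2$,
$$(w_m*S)(l)\ge m\,S(m+|l|).\tag{5}$$
Finally, $Z$ denotes the centered stationary Gaussian process with $\mathbb E(\int Z\cdot g)^2=\|g\|_S^2$.

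The first lemma is a standard type of bound; compare [21].

**Lemma 1.** *Let $y=\mu+\epsilon\eta$, where $\eta$ is centered Gaussian with covariance at most $I$. Let $\mathcal M$ lie in the image of a polynomial map $\Phi$ of bounded degree in $d$ real variables. If $\hat\mu$ minimizes $|y-\cdot|^2$ over $\mathcal M$ to within $\epsilon^2$, then for every $\mu_0\in\mathcal M$,*
$$\mathbb E|\hat\mu-\mu_0|^2\le C(|\mu-\mu_0|^2+\epsilon^2d).$$

*Proof.* We have $|\hat\mu-\mu_0|^2\le2\langle\mu-\mu_0+\epsilon\eta,\hat\mu-\mu_0\rangle+\epsilon^2$. It suffices to show $\mathbb E\sup_u\langle\eta,u\rangle^2\le Cd$, where $u$ ranges over the unit directions of the nonzero vectors $\Phi(\theta)-\mu_0$. By convexity we may take $\eta$ standard.

By Warren's theorem [20], $v\ge d$ polynomials of bounded degree in $d$ variables have at most $(Cv/d)^d$ sign patterns. The half-spaces $\{\langle\cdot,u\rangle>0\}$ therefore have VC dimension at most $Cd$. The Gaussian measure of the symmetric difference of two of them is their angle divided by $\pi$. Hence the directions have $\delta$-covering numbers at most $(C/\delta)^{Cd}$. Dudley's inequality and Gaussian concentration finish the proof. ∎

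The next lemma shows that order $m$ output frequencies control order $Nm$ frequencies of the coefficient.

**Lemma 2.** *Let $Q=1$ and $\delta>0$. Suppose $N\ge C_\delta\{K/m+\log(2m)+D_X\}$. With probability at least $1-Cme^{-c_\delta N}$, every real $\Delta$ of degree at most $K$ and CP rank at most $2R$ satisfies*
$$|\mathcal Q_{w_m}(\Delta)-\mathbb E\mathcal Q_{w_m}(\Delta)|\le\delta\|\Delta\|_{w_m*S}^2.$$

*Proof.* **Step 1: localization in time.** Define $\psi$ by $\psi[\omega]=\varphi(\omega/m)$. Put $n=2(m+\nu)$ and $\psi_j=\psi(\cdot-j/n)$. The discrete Parseval identity gives
$$\mathcal Q_{w_m}(\Delta)=\frac1n\sum_{j=1}^n\frac1N\sum_i\Big(\int X_i\cdot\psi_j\Delta\Big)^2.\tag{6}$$
Let $x_j(k)=\sum_l\psi[k-l]\Delta[l]e^{2\pi\mathrm ilj/n}$, so that $|x_j(k)|=|(\psi_j\Delta)[k]|$. With $\nabla$ the forward difference in $k$, define a Hilbert norm by
$$T_j(\Delta)^2=\sum_kS(k)|x_j(k)|^2+m^{2\nu}\sum_kS(m+|k|)\,|\nabla^\nu x_j(k)|^2.$$
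The sequence $\nabla^\nu\psi[\cdot]$ is bounded by $Cm^{-\nu}$ and supported on fewer than $n$ consecutive integers. Averaging over $j$ therefore removes all cross terms in $l$. By (4) and (5),
$$\frac1n\sum_jT_j(\Delta)^2\le\|\Delta\|_{w_m*S}^2+C\sum_lm\,S(m+|l|)|\Delta[l]|^2\le C\|\Delta\|_{w_m*S}^2.\tag{7}$$

**Step 2: a pointwise bound.** Every sequence $x$ and integer $\ell\ge1$ satisfy
$$|x(k)|^2\le\frac C\ell\sum_{a=0}^\ell\big\{|x(k+a)|^2+\ell^{2\nu}|\nabla^\nu x(k+a)|^2\big\}.\tag{8}$$
This is trivial for $\ell<\nu$. Otherwise take an integer $1\le b\le\ell/\nu$. The $\nu$-th difference of step $b$ at $k$ equals $\sum\nabla^\nu x(k+a_1+\dots+a_\nu)$, summed over $0\le a_r<b$. Solving for $x(k)$ and applying Cauchy–Schwarz,
$$|x(k)|^2\le C\sum_{r=1}^\nu|x(k+rb)|^2+C\ell^{2\nu-1}\sum_{a=0}^\ell|\nabla^\nu x(k+a)|^2.$$
Averaging over $b$ proves (8).

Take $\ell=\min(m,1+|k|)$. For $0\le a\le\ell$, inequality (4) gives $S(k+a)\ge cS(k)$ and $m^{2\nu}S(m+|k+a|)\ge c\ell^{2\nu}S(k)$. Hence
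$$S(k)|x_j(k)|^2\le C\,T_j(\Delta)^2/\min(m,1+|k|).$$
Let $(f_a)$ be a $T_j$-orthonormal basis of the real scalar polynomials of degree at most $K$. The last display bounds the dual norms of the real and imaginary parts of $x_j(k)$. Summing over $|k|\le K+m$,
$$\sum_a\|\psi_jf_a\|_S^2\le C\{K/m+\log(2m)\}=:d.$$

**Step 3: concentration in each window.** For a unit vector $e\in\mathbb R^P$, consider $\sup\{\int Z\cdot\psi_jfe:T_j(f)\le1\}$. It has mean at most $\sqrt d$ and is a supremum of Gaussian variables of variance at most one. By concentration and (F3), its supremum over unit rank-one $e$ has mean at most $C\sqrt{d+D_X}$.

Orthonormalizing the factors in each mode gives
$$\Delta=\sum_{r\le(2R)^L}f_re_r,\qquad e_r\text{ orthonormal and of rank one},\tag{9}$$
and then $T_j(\Delta)^2=\sum_rT_j(f_r)^2$. By (C2) and Sudakov–Fernique, the Gaussian supremum in (F1), over admissible $\Delta$ with $T_j(\Delta)\le1$, is at most $C\sqrt{d+D_X}$.

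Apply (F1) with $u$ a small multiple of $\sqrt N$. Except with probability $2e^{-c_\delta N}$, the $j$-th term of (6) differs from its mean by at most $c\delta\,T_j(\Delta)^2$, uniformly in $\Delta$. A union bound over $j$ and (7) complete the proof. ∎

For an unknown filter we divide by the fitted filter, which makes the residual linear in the unknowns. This device is familiar from self-calibration [22].

**Lemma 3.** *Let $Q=1$ and let the $X_i$ be centered Gaussian. Fix a real $\beta_0$ of degree at most $K$ and CP rank at most $R$. Suppose $p\ge\log(3NKm)$ and $N\ge C(K/m+Pp^5)$. With probability at least $1-Ce^{-p}$,*
$$\frac1N\sum_{i,\omega}w_m(\omega)\big|g(\omega)(X_i\cdot\beta_0)[\omega]-(X_i\cdot b)[\omega]\big|^2\ge c\sum_{\omega,k}w_m(\omega)S(\omega-k)\big|g(\omega)\beta_0[k]-b[k]\big|^2$$
*for all $g$ with $g(-\omega)=\overline{g(\omega)}$ and all real $b$ of degree at most $K$ and CP rank at most $R$.*

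*Proof.* Write $w=w_m$. Consider arrays $\Theta(\omega,k)\in\mathbb C^P$ with rows $|\omega|<m$ and columns $|k|\le K$. Set
$$\|\Theta\|^2=\sum_{\omega,k}w(\omega)S(\omega-k)|\Theta(\omega,k)|^2,\qquad(A(X)\Theta)(\omega)=\sqrt{w(\omega)}\sum_kX[\omega-k]^{\mathsf T}\Theta(\omega,k).$$
By (C2), $\mathbb E|A(X)\Theta|^2\asymp\|\Theta\|^2$. We show that $N^{-1}\sum_i|A(X_i)\Theta|^2$ is uniformly close to its mean for $\Theta(\omega,k)=g(\omega)\beta_0[k]-b[k]$.

We repeatedly use the following identity. If $\sum_\Omega wu=0$ on a set $\Omega$ of rows, then
$$\sum_\Omega w\,|ux+y|^2=|x|^2\sum_\Omega w|u|^2+|y|^2\sum_\Omega w.\tag{10}$$

**Step 1: splitting.** Let $g_0=\sum wg/\sum w$, which is real. Put $u=g-g_0$ and $z=g_0\beta_0-b$. Write $\Theta=\Theta_1+\Theta_2$, where
$$\Theta_1=u(\omega)\beta_0[k]+z[k]\mathbf 1\{|k|\le2m\},\qquad\Theta_2=z[k]\mathbf 1\{|k|>2m\}.$$
For $|k|>2m$ we have $S(\omega-k)\asymp S(k)$. So (10) gives $\|\Theta_2\|\le C\|\Theta\|$, and hence $\|\Theta_1\|\le C\|\Theta\|$.

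Let $\mathcal U$ be the fixed linear space of arrays of the form $\Theta_1$, with arbitrary complex $z$ and $u$ subject to $\sum wu=0$. Let $B_i$ be the restriction of $A(X_i)$ to $\mathcal U$.

**Step 2: one subject on $\mathcal U$.** We claim that $\lambda=\max_i\|B_i\|$ satisfies
$$\|\lambda\|_{L_{2p}}\le C\sqrt{Pp^3}.\tag{11}$$
For each power of two $r\le4m$, let $X^{(r)}$ keep the frequencies $r\le1+|l|<2r$ of $X$. Let $X^{(\infty)}$ be the remainder.

Fix a finite $r$. Cut the rows into intervals $\Omega$ of length $\ell=\min(r,m)$, the last possibly shorter. Let $\Omega'$ contain the rows within distance $\ell$ of $\Omega$, and let $\mathcal K$ contain the columns within distance $2r$ of $\Omega$. The sets $\Omega'$ have bounded overlap, and $S(\omega-k)\ge cS(r)$ on $\Omega'\times\mathcal K$. Each nonempty superlevel set of $w$ is an interval with at least $m$ points, so
$$\sum_{\Omega'}w\ge\ell\max_\Omega w\ge\frac r4\max_\Omega w.$$

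On this rectangle, write $\Theta\in\mathcal U$ as $u'(\omega)\beta_0[k]+z'[k]$ with $\sum_{\Omega'}wu'=0$. Let $\beta_{\mathcal K}$ and $z'_{\mathcal K}$ keep the frequencies of $\beta_0$ and $z'$ in $\mathcal K$. For $\omega\in\Omega$,
$$(A(X^{(r)})\Theta)(\omega)=\sqrt{w(\omega)}\,\big\{u'(\omega)(X^{(r)}\cdot\beta_{\mathcal K})[\omega]+(X^{(r)}\cdot z'_{\mathcal K})[\omega]\big\}.$$
By (C2) and Gaussian maximal inequalities, there is a random $\zeta$ with $\|\zeta\|_{L_{2p}}\le C\sqrt{Pp}$ such that, for all $\Omega$ and $\omega\in\Omega$,
$$|(X^{(r)}\cdot\beta_{\mathcal K})[\omega]|^2\le\zeta^2S(r)\|\beta_{\mathcal K}\|^2,\qquad\sup_t|X^{(r)}(t)|^2\le\zeta^2rS(r).$$
For the second bound, Bernstein's inequality for trigonometric polynomials reduces the supremum to $Cr$ points. Parseval's identity and (10) now give
$$\sum_\Omega|A(X^{(r)})\Theta|^2\le2\zeta^2S(r)\Big\{\|\beta_{\mathcal K}\|^2\sum_{\Omega'}w|u'|^2+r\|z'_{\mathcal K}\|^2\max_\Omega w\Big\}\le C\zeta^2\sum_{\Omega'\times\mathcal K}w(\omega)S(\omega-k)|\Theta|^2.$$
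Summing over $\Omega$ shows that $A(X^{(r)})$ has norm at most $C\zeta$ on $\mathcal U$.

The remainder meets only columns $|k|>2m$, so its output is $\sqrt{w(\omega)}\,u(\omega)(X^{(\infty)}\cdot\beta_0)[\omega]$. The last factor has variance at most $Cv$, where $v=\sum_{|k|>2m}S(k)|\beta_0[k]|^2$. Also $\|\Theta\|^2\ge cv\sum w|u|^2$. So this piece has $L_{2p}$ norm at most $C\sqrt p$.

There are at most $Cp$ pieces, and $N^{1/(2p)}\le e$. This proves (11).

**Step 3: all subjects on $\mathcal U$.** Put $\Lambda^2=\|\sum_iB_i^*B_i\|$. By (F2) and (11), $\|\Lambda\|_{L_{2p}}\le C\sqrt N$. Symmetrization and (F2) then give
$$\Big\|\sum_i(B_i^*B_i-\mathbb EB_i^*B_i)\Big\|_{L_p}\le C\sqrt p\,\|\lambda\Lambda\|_{L_p}\le C\sqrt{NPp^4}.\tag{12}$$

**Step 4: the cross term.** By (9), it suffices to treat arrays $\Theta_2=f[k]e$ with a unit rank-one $e$. In orthonormal coordinates, $A(X)$ acts on these as the matrix
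$$H_e(X)_{\omega k}=\sqrt{w(\omega)/(w*S)(k)}\;e^{\mathsf T}X[\omega-k],\qquad2m<|k|\le K.$$
We bound
$$\Xi=\sup_e\Big\|\sum_i\{B_i^*H_e(X_i)-\mathbb EB_i^*H_e(X_i)\}\Big\|.$$

For a bilinear map $q$ and independent copies $X,X'$ of a centered Gaussian vector, rotation shows that $q(X,X)-q(X',X')$ has the law of $q(X,X')+q(X',X)$. By Jensen's inequality, we may therefore drop the centering and use independent copies inside $H_e$, at the cost of a factor two. Their covariance is dominated by a multiple of that of $Z$. A second use of Jensen's inequality gives
$$\|\Xi\|_{L_p}\le C\Big\|\sup_e\|\Gamma_e\|\Big\|_{L_p},\qquad\Gamma_e=\sum_iB_i^*H_e(Z_i),$$
where the $Z_i$ are independent copies of $Z$, independent of the $X_i$.

Condition on the $X_i$ and fix $e$. Split the columns into blocks $am<|k|\le(a+1)m$. This gives at most $K/m$ blocks $H^a$ of $H_e(Z)$ and $\Gamma^a$ of $\Gamma_e$. Stationarity, (4) and (5) give $\mathbb E(H^a)^*H^a=I$ and $\mathbb EH^a(H^a)^*\preceq CI$. Therefore
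$$\|\mathbb E\Gamma^a(\Gamma^a)^*\|\le C\Lambda^2\le CN\lambda^2,\qquad\|\mathbb E(\Gamma^a)^*\Gamma^a\|\le N\lambda^2.$$
Block $a$ uses only the frequencies $(a-1)m<|l|<(a+2)m$ of the $Z_i$. Blocks in one residue class modulo three are thus independent. Apply the first inequality of (F2) to each block and the second to each class. This yields
$$\mathbb E\|\Gamma_e\|\le C\big(\Lambda\sqrt{K/m}+p\sqrt N\lambda\big).$$

For unit vectors $x,y$, the variance of $\langle x,\Gamma_ey\rangle$ is at most $\sum_i|B_ix|^2\le\Lambda^2$. By Gaussian concentration and (F3), taking the supremum over $e$ adds at most $C\Lambda\sqrt{D_X+p}$ in $L_p$. Integrating over the $X_i$ and using $D_X\le LP$,
$$\|\Xi\|_{L_p}\le C\sqrt{N(K/m+Pp^5)}.\tag{13}$$

**Step 5: conclusion.** Fix $\delta>0$ and take the constant in the hypothesis large. By Markov's inequality, the random norms in (12) and (13) are at most $\delta N$, except with probability $2e^{-p}$. Lemma 2 controls the term quadratic in $\Theta_2$, since $z$ is real and has CP rank at most $2R$. By Step 1 the total deviation is at most $C\delta\|\Theta\|^2$. Choosing $\delta$ small proves the lemma. ∎

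### B. Proof of Theorem 1

**Lower bound.** Let $K=K_*+1$ and $m=\lfloor K/N\rfloor$. One of the inequalities in (2) fails at $K$. Given the covariates, the Fisher information on a linear space $\mathcal V$ of coefficients is the quadratic form
$$F(b)=\frac J{\sigma^2}\sum_{i,\omega}|h[\omega]|^2|(X_i\cdot b)[\omega]|^2.$$
We choose $\mathcal V$ of dimension $n\ge4$, consisting of functions of CP rank at most one and degree below $3K$. We also split $F=F_0+F_1$ into positive semidefinite forms with
$$\operatorname{rank}F_0\le n/2,\qquad\mathbb E\operatorname{tr}F_1\le Cn^2K^{2s}.\tag{14}$$

*Case 1: $I(K,m)\le4(L+M)K^{2s+1}$.* Let $\mathcal V$ consist of the functions supported on one fixed tensor entry, with frequencies $K\le|k|<3K$. Then $n=4K$. Let $F_0$ collect the terms with $|\omega|<m$. They involve at most $2Nm\le n/2$ real linear forms. By (3) and monotonicity, $\mathbb E\operatorname{tr}F_1\le CnI(K,m)$. This proves (14).

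*Case 2: otherwise.* The second inequality in (2) fails, so
$$4(L+M)K^{2s+1}<I(K,m)\le I(K,0)<DK^{2s}.$$
The largest mode therefore has size $n\ge D/(L+M)\ge4$. Let $\mathcal V$ consist of $\sqrt2\cos(2\pi Kt)$ times a rank-one tensor whose factor in that mode is free and whose other factors are fixed unit vectors. With $F_0=0$ we have $\mathbb E\operatorname{tr}F_1\le CnI(K,0)$. This again proves (14).

Put the prior $\mathcal N(0,\tau^2I)$ on $\mathcal V$, where $n\tau^2=\delta(3K)^{-2s}$ and $\delta$ is small. With probability at least $1/2$, we have $\operatorname{tr}F_1\le2Cn^2K^{2s}\le n/(8\tau^2)$. On that event at most $n/8$ eigenvalues of $F_1$ exceed $\tau^{-2}$. So at least $3n/8$ eigenvalues of $F$ are at most $\tau^{-2}$.

The posterior covariance is $\Sigma=(\tau^{-2}I+F)^{-1}$. On the same event, the posterior mean squared distance to any line is at least
$$\operatorname{tr}\Sigma-\|\Sigma\|\ge(3n/8-1)\tau^2/2\ge n\tau^2/16.$$
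The Bayes risk for $\rho^2$ is thus at least $n\tau^2/32$.

A draw outside $\mathcal B$ has $\|\beta\|>(3K)^{-s}$, and always $\rho(\beta,\hat\beta)\le\|\beta\|$. Such draws contribute at most $(3K)^{2s}\mathbb E\|\beta\|^4\le3\delta n\tau^2$. Taking $\delta$ small proves (a).

**Upper bound.** Now let $K=\lfloor c_0K_*\rfloor$. If $K=0$, the risk is at most $1\le CK_*^{-2s}$. Otherwise $K\asymp K_*$, and both inequalities in (2) hold at $K_*$. Halving the sample affects only constants. Steps 1–3 below are written to cover an unknown filter as well.

**Step 1: the weights.** Put $G^\circ_m=\min\{G^\circ,G^\circ(m)\}$. The sequence $W_m$ is unimodal, and telescoping gives
$$G^\circ_m(2\omega)\le W_m(\omega)\le G^\circ_m(\omega).$$
Map each integer $l$ to $\omega=l/2$, rounded toward zero. This map is at most three-to-one. It satisfies $G_m^\circ(l)\le W_m(\omega)$ and $|2K-l|\ge|K-\omega|$. Hence
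$$3(W_m*S)(K)\ge(G^\circ_m*S)(2K)\ge(G^\circ_m*S)(K_*).\tag{15}$$
For a known filter $G^\circ=G$, so
$$\frac{NJ}{\sigma^2}(W_m*S)(K)\ge c\,I(K_*,m),\qquad m\in\{0,m_*\}.\tag{16}$$

**Step 2: fitted values.** Consider either minimization, with weight $W$. Multiply the data by $\sqrt{W/G}\le1$ and regard them as a real vector. By Parseval's identity, its noise covariance is at most $(\sigma^2/J)I$.

Let $\hat\mu$ be the fitted vector. Let $\mu_0$ correspond to $(h,\beta_K)$ in the first minimization and to $(h,\beta_K\Pi)$ in the second. Given the covariates, and given $\Pi$ in the second minimization, the candidate fits are polynomials of bounded degree in $d$ parameters. Here $d\le C(K+D)$ in the first minimization and $d\le C(K+D_X)$ in the second. An unknown filter adds at most $K+1$ parameters.

By (3) and unimodality, the true mean $\mu$ satisfies $\mathbb E|\mu-\mu_0|^2\le CN(W*S)(K)K^{-2s}$. Lemma 1 gives
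$$\mathbb E|\hat\mu-\mu_0|^2\le C\{N(W*S)(K)K^{-2s}+\sigma^2d/J\}.\tag{17}$$

**Step 3: the spatial projector.** The first fit lies in the range of $\Pi$. Therefore
$$|\hat\mu-\mu_0|^2\ge cN\mathcal Q_{W_0}(\beta_K(I-\Pi)).$$
Whatever $\Pi$ is, the columns of $\beta_K(I-\Pi)$ lie in a fixed space of dimension at most $R$, spanned by the truncations of the $f_r\mathsf U_r$. Apply (F1) on that space to the real and imaginary parts of each form $\Delta\mapsto(X_i\cdot\Delta)[\omega]$. Except with probability $CJe^{-cN}$, we get $\mathcal Q_{W_0}\ge\frac12\mathbb E\mathcal Q_{W_0}$ throughout the space. By (3),
$$|\hat\mu-\mu_0|^2\ge cN(W_0*S)(K)\,\|\beta_K(I-\Pi)\|^2.\tag{18}$$

**Step 4: the time courses.** The weight $W_{m_*}$ is a nonnegative combination of the $w_r$ with $m_*<r\le J$. For each of these,
$$K/r\le c_0K_*/(m_*+1)\le c_0N.$$
Choose $c_0$ small, and then the constant in the condition on $N$ large. Lemma 2 applies to all these $r$, except with probability $CJ^2e^{-cN}$. Each column of $\hat b-\beta_K\Pi$ has CP rank at most $2R$. Summing over columns and over $r$, the second fit satisfies
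$$|\hat\mu-\mu_0|^2\ge cN(W_{m_*}*S)(K)\,\|\hat b-\beta_K\Pi\|^2.\tag{19}$$

**Step 5: conclusion.** The final rescaling is the projection onto the unit ball, which contains $\beta$. It does not increase the error, and it bounds the squared error by four. The exceptional events have total probability at most $C(NJ)^{-2s}\le CK_*^{-2s}$. Combining (16)–(19) with $\|\beta-\beta_K\|\le K^{-s}$,
$$\mathbb E\|\hat\beta-\beta\|^2\le C\Big\{K_*^{-2s}+\frac{K_*+D}{I(K_*,0)}+\frac{K_*+D_X}{I(K_*,m_*)}\Big\}.$$
If $m_*\ge1$, then $D_X\le N\le K_*$. If $m_*=0$, the last term is at most the middle one. In both cases (2) bounds the right side by $CK_*^{-2s}$. ∎

### C. Proof of Theorem 2

We must establish (16) and replace (19).

Since $N$ is large, $m_*\le K/2$. So $G_m^\circ=G_m\mathbf 1\{|\omega|\le K/2\}$ for $m\in\{0,m_*\}$. Condition (C5) also holds with $m=0$, because removing the clipping adds mass only at $|\omega|<m_*$. On $|\omega|\le K_*/2$ we have $S(K_*-\omega)\asymp S(K_*)$. Since $K\asymp K_*$ and $G_m$ is unimodal,
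$$(G_m^\circ*S)(K_*)\ge cS(K_*)\sum_{|\omega|\le K_*/2}G_m(\omega)\ge c\,(G_m*S)(K_*).$$
Together with (15), this proves (16).

Condition on the first half of the sample and write $W=W_{m_*}$. Put $g=h[\cdot]/\hat h[\cdot]$ on the support of $W$, so that $|g|\ge1/\kappa$. Apply Lemma 3 with $p=C\log(2NJ)$ to each $w_r$ occurring in $W$, and to each of the at most $R$ coordinates of $\beta_K\Pi$ in an orthonormal basis of the range of $\Pi$. Its hypothesis holds because $K/r\le c_0N$. Except with probability $CJe^{-p}\le C(NJ)^{-2s}$,
$$|\hat\mu-\mu_0|^2\ge cN\sum_{\omega,k}W(\omega)S(\omega-k)\,\big|g(\omega)(\beta_K\Pi)[k]-\hat b[k]\big|^2.$$
Only $|\omega|\le K/2$ and $|k|\le K$ contribute, and there $S(\omega-k)\ge cS(K-\omega)$. Since $\beta_K\Pi$ and $\hat b$ are real,
$$\|g(\omega)\beta_K\Pi-\hat b\|\ge\kappa^{-1}\big\|\beta_K\Pi-\operatorname{Re}\{1/g(\omega)\}\,\hat b\big\|\ge\kappa^{-1}\rho(\beta_K\Pi,\hat b).$$
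It follows that
$$|\hat\mu-\mu_0|^2\ge cN(W*S)(K)\,\rho(\beta_K\Pi,\hat b)^2,$$
which replaces (19).

Finally, $\rho(\beta,\hat\beta)\le1$ always, and
$$\rho(\beta,\hat\beta)\le\|\beta-\beta_K\|+\|\beta_K(I-\Pi)\|+\rho(\beta_K\Pi,\hat b).$$
The calculation in Step 5 of the preceding proof now gives $\mathbb E\,\rho(\beta,\hat\beta)^2\le CK_*^{-2s}$. ∎
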